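# Fair k-Center with Outliers in One Round: A Tight 7-Approximation with Nearly Linear Messages

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fair $k$-center problem with $m$ attributes and $z$ outliers, when the data lie on many machines and each machine sends a single message. Yuan, Diao, Du, and Liu gave approximation ratio 18 with $m(k+z)$ points per message. We give a randomized polynomial-time algorithm with ratio 7 and $O(mk+z+k\log^3(k+z))$ points per message. It works in every metric space, meets the quotas exactly, and discards at most $z$ points. The message size is optimal up to the logarithmic factor. Unless NP = RP, no polynomial-time algorithm with messages of strongly subquadratic size has ratio below 7, and none whose messages are also deterministic has ratio below 9.

**Key words:** distributed algorithm; fairness constraints; outlier constraints; $k$-center problem; randomized summary

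## 1 Introduction

A large dataset is often replaced by a few representatives, chosen so that every data point is close to one of them. Such a summary can go wrong in two ways: it may neglect a demographic group, and it may be distorted by a few noisy records. The fair $k$-center problem [1] addresses the first issue by prescribing how many centers each attribute receives. Its version with outliers addresses the second by allowing $z$ points to remain unserved.

**Definition 1** An algorithm has *approximation ratio* $\alpha$ if, on every instance, it returns with probability at least $2/3$ a feasible solution of cost at most $\alpha\cdot\mathrm{OPT}$.

The centralized problem is settled. Ratio 3 is achievable without outliers [2] and with them [3, 4], and any smaller ratio is NP-hard [5].

For massive data, the points are stored on $T$ machines, each of which sends one short message to a central machine. In this model, Malkomes et al. [6] obtained ratio 13 with outliers but without fairness. Chiplunkar et al. [7] obtained $17+\epsilon$ with fairness but without outliers. Yuan, Diao, Du, and Liu [8] treated both constraints, and their main theorem gives ratio 18 with $m(k+z)$ points per machine. We know of no better published one-round guarantee for general metrics.

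We prove the following results.

- Ratio **7** is achievable in polynomial time with $O(mk+z+k\log^3(k+z))$ points per machine (Theorem 1). No estimate of OPT is needed.
- Ratio 13 is achievable deterministically with $(m+1)k+z$ points. Ratio 7 extends to any matroid with $O(k^2+z)$ points. With central time exponential in $k$, ratio 5 is achievable with $\tilde O(mk+z+k\sqrt z)$ points (Theorem 2).
- Any finite ratio requires $\Omega(mk+z)$ points. Unless NP = RP, polynomial-time algorithms with $O((k+z)^{2-\gamma})$ points cannot beat 7, and cannot beat 9 with deterministic messages (Theorems 3 and 4).

The main difficulty is that a machine cannot recognize its outliers, because the optimal centers may be stored elsewhere. An outlier that is chosen as a representative can therefore absorb the weight of many inliers. We choose representatives at random so that outliers gain essentially no weight on average. An average does not suffice for an exact outlier budget. Our key lemma shows that, with inverse logarithmic probability, any excess is offset by a *single* representative, which the central machine handles by guessing one center.

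## 2 Related Work

Fairness quotas form a partition matroid. For matroid center with outliers, Kale [9] gave one-pass streaming algorithms with ratio $51+\epsilon$ in polynomial time and $15+\epsilon$ by brute force. Pietracaprina et al. [10] obtained $3+\epsilon$ in MapReduce, with summaries exponential in the doubling dimension. Their composition argument would give 17 for representatives at distance $2\,\mathrm{OPT}$. Wu et al. [11] obtained $4+\epsilon$ in the massively parallel model without outliers. Guo and Li [12] removed the dependence of the communication on $z$, without fairness, by using several rounds and $(1+\epsilon)z$ outliers.

Several of our tools come from earlier work.

- Candidate centers are found by Gonzalez's traversal [13]. Keeping a separate net for each attribute also appears in streaming algorithms [14].
- Sampling among the farthest points is due to Ding et al. [15].
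- Our central routine adapts the round-or-cut method of Ref. [4], with the matching step of Ref. [7] and the perceptron argument [16] in place of the ellipsoid method.
- Our deviation bound is in the spirit of Feige's inequality [17] and uses the fourth moment method [18].
- The lower bounds borrow the indexing construction of Ref. [9] and the idea, from Ref. [7], of hiding points among equidistant ones.

The main new ingredient is the randomized summary of Section 4.2 and its analysis.

Section 3 fixes the notation. Section 4 contains the algorithms and lower bounds, and Section 5 concludes.

## 3 Preliminary

The input is a set $Q$ of $n$ points with a symmetric distance $\delta$ that obeys the triangle inequality. Distinct points may be at distance zero. Each point has an attribute in $\{1,\dots,m\}$, and attribute $j$ has an integer quota $k_j\ge0$, with $k=\sum_jk_j\geq 1$. A set $S\subseteq Q$ is *feasible* if it has exactly $k_j$ points of each attribute $j$, and we assume that such a set exists. The *cost* of $S$ is the least $\rho\geq0$ such that at most $z$ points are farther than $\rho$ from $S$.

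Fix an optimal solution $O$, of cost $r^*=\mathrm{OPT}$. The *outliers* are the points farther than $r^*$ from $O$. They form a set $Z$ with $|Z|\le z$. The other points are *inliers*. Assigning each inlier to a nearest center gives at most $k$ *optimal clusters*, each of diameter at most $2r^*$.

We use the model of Refs. [7, 8], with an arbitrary partition $Q=Q_1\cup\dots\cup Q_T$. Machine $i$ knows the parameters and the distances and attributes within $Q_i$. It sends some of its points, together with side information. The central machine can evaluate distances between received points, and it must output received points.

Let $\delta'$ equal $\delta$ on pairs with the same attribute and $\infty$ on other pairs. Machine $i$ builds a set $F_i$ by repeatedly adding a point of $Q_i$ that is $\delta'$-farthest from those already chosen, until it has $mk+z$ points or all of $Q_i$. Put $F=\bigcup_iF_i$.

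**Lemma 1** Every point of $Q_i$ is within $2r^*$ of a point of $F_i$ with the same attribute.

**Proof** Otherwise that point and $F_i$ give $mk+z+1$ points at pairwise $\delta'$-distance greater than $2r^*$. But $Q_i$ splits into at most $mk+z$ sets of $\delta'$-diameter at most $2r^*$: one for each pair of an optimal cluster and an attribute, and one for each outlier. ■

For $o\in O$, we write $o'$ for the point of $F$ given by Lemma 1.

Give every point one unit of *mass*. A *weighting* $w$ arises when each point distributes its mass among transmitted points, and $w(p)$ is the mass that $p$ receives. It is *valid* if no mass moves farther than $2r^*$. Let $\mathrm{cost}_w(S)$ be the least $\rho\geq0$ with $w(\{p:\delta(p,S)>\rho\})<z+1$.

**Lemma 2** If $w$ is valid, then $\mathrm{cost}(S)\le\mathrm{cost}_w(S)+2r^*$.

**Proof** Let $\rho=\mathrm{cost}_w(S)$. A point farther than $\rho+2r^*$ from $S$ places all its mass on points farther than $\rho$ from $S$. Hence there are fewer than $z+1$ such points. ■

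In the *default weighting*, each point of $Q_i$ gives its mass to a nearest point of $F_i$. It is valid by Lemma 1.

## 4 Problem and Algorithm

### 4.1 Centralized problem on a weighted summary

We begin with the routine used by the central machine. It has two radii, because the available centers may be farther from a cluster than the cluster's points are from each other.

**Algorithm 1 Cover**

> **Input:** Weighted set $(P,w)$, candidates $F$, quotas, and radii $\alpha,\beta$
>
> **Step 1:** Put $v(p)=\min\{w(p),z+1\}$, $W=v(P)$, and $y=0\in\mathbb R^P$. Repeat Steps 2–4 for $\lfloor8|P|W^2\rfloor+1$ iterations.
>
> **Step 2:** Scan $P$ in nondecreasing order of $y$. A point that is still unassigned becomes a *head*, and all unassigned points within $\alpha$ of it, including itself, are assigned to it. Let $v'(p)$ be the total $v$-weight assigned to $p$.
>
> **Step 3:** Create one slot for each unit of quota. Join a head to the slots of attribute $j$ if some point of $F$ of attribute $j$ is within $\beta$ of it. Find a matching that maximizes the $v'$-weight of the matched heads. Record a set $S$ containing one such point of $F$ for each matched head.
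>
> **Step 4:** $y\leftarrow y+v'-v$.
>
> **Output:** All recorded sets

**Lemma 3** Suppose that $P_0\subseteq P$ has $w(P_0)\le z+\frac12$ and that $P\setminus P_0$ splits into groups of diameter at most $\alpha$. Suppose that each group has a point of $F$ within $\beta$ of all its members, and that these points, counted with multiplicity, do not exceed the quotas. Then some recorded set satisfies $\mathrm{cost}_w(S)\le\alpha+\beta$.

**Proof** Call an iteration good if $v'(P_0)<z+1$. Heads are more than $\alpha$ apart, so the heads outside $P_0$ lie in different groups and can all be matched at once. In a good iteration, the unmatched heads therefore have $v'$-weight less than $z+1$. Points assigned to matched heads are within $\alpha+\beta$ of $S$. The remaining points have $v$-weight less than $z+1$, so none of them was truncated in Step 1, and their $w$-weight is the same.

It remains to find a good iteration. Weight moves only to points with no larger $y$-value, so $\langle v'-v,y\rangle\le0$. Also $\|v'-v\|^2\le2W^2$. After $q$ iterations we thus have $\|y\|^2\le2qW^2$. If none was good, then $\sum_{p\in P_0}y(p)\ge q/2$. The Cauchy–Schwarz inequality gives $q^2/4\le2q|P|W^2$, that is, $q\le8|P|W^2$. ■

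### 4.2 Distributed fair k-center problem with outliers

Fix a failure probability $\varepsilon\in(0,\frac12]$ and put
$$D=\Big\lceil\frac{z+1}{\varepsilon}\Big\rceil,\quad N=4kD,\quad \mu=\frac1{2z+2},\quad L=\Big\lceil\log_2\frac{4N}\mu\Big\rceil,\quad t=c_0L,$$
where $c_0$ is a large absolute integer constant. Note that $L=O(\log((k+z)/\varepsilon))$.

Each machine first reduces its data to at most $N$ points. Algorithm 2 then splits the mass of these points among a few nearly regular graphs with short edges.

**Algorithm 2 Decompose**

> **Input:** Set $U$ with $|U|\le N$, and threshold $\rho$
>
> **Step 1:** Give each $u\in U$ residual mass $\lambda(u)=1$. While $M=\sum_u\lambda(u)$ exceeds $\mu$, repeat Steps 2–5.
>
> **Step 2:** Let $\eta$ be the power of two in $(M/(4N),M/(2N)]$. Create $\lfloor\lambda(u)/\eta\rfloor$ *tokens* owned by each $u$, and keep exactly $N$ tokens in total.
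>
> **Step 3:** Call two tokens *close* if their owners are within $\rho$. Greedily build a maximal simple graph $H$ of close pairs with maximum degree at most $D$.
>
> **Step 4:** If at least $N/2$ tokens have degree below $D$, find $2k$ tokens of which no two are close. *Retire* their owners: each keeps its residual mass as its own weight, and its $\lambda$ becomes 0. **Fail** if more than $2z$ points have been retired in total.
>
> **Step 5:** Otherwise, repeatedly delete all edges at a token of positive degree below $D/8$. Record the resulting graph as a *piece* of *scale* $\eta$. Give each token $x$, of degree $d_x$, the mass $a_x=\eta d_x/D$, and subtract it from the residual mass of its owner.
>
> **Output:** Pieces, retired points, and residual masses

**Lemma 4** Algorithm 2 is well defined and creates at most $16L$ pieces. All scales belong to $\{2^{-1},\dots,2^{-L}\}$. Every non-isolated token of a piece satisfies $D/8\le d_x\le D$ and $\eta/8\le a_x\le\eta$. The algorithm does not fail if $\rho$ is the largest distance within $U$ (zero included) that is at most $2r^*$.

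**Proof** Step 2 creates at least $M/\eta-N\ge N$ tokens, and $\mu/(4N)<\eta\le\frac12$.

In Step 4, any two close tokens of degree below $D$ are adjacent, by maximality. A greedy independent set among these tokens therefore gives at least $N/(2D)=2k$ tokens of which no two are close. Their owners are distinct and were not retired before.

In Step 5, the graph starts with more than $ND/4$ edges and loses fewer than $ND/8$. The piece thus takes mass greater than $2(ND/8)\eta/D=N\eta/4>M/16$. So there are at most $1+16\ln(N/\mu)\le16L$ pieces. The bounds on $d_x$ and $a_x$ hold by construction.

For the stated $\rho$, points retired together are more than $2r^*$ apart. At most $k$ of these $2k$ points are inliers. Hence at least half of all retired points are outliers, and at most $2z$ points are retired. ■

**Algorithm 3 Procedure on distributed machine $i$**

> **Input:** $Q_i$, quotas, $z$, and $\varepsilon$
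>
> **Step 1:** Compute $F_i$. Choose a *reserve* of $k_j$ points of each attribute $j$, or all such points if there are fewer.
>
> **Step 2:** If $|Q_i|\le N$, put $U_i=Q_i$. Otherwise draw $k$ *pivots* in turn, each uniformly from the $N$ points farthest from the earlier pivots (ties are arbitrary). Let $U_i$ be the $N$ points farthest from the final set of pivots. Each point outside $U_i$ gives its mass to a nearest pivot.
>
> **Step 3:** Run Algorithm 2 on $U_i$ with the least distance $\rho_i$ within $U_i$ (zero included) for which it does not fail. Each point gives its final residual mass to a nearest point of $F_i$.
>
> **Step 4:** Perform $R=\Theta(L\log(1/\varepsilon))$ independent *trials*, each of which completes the weighting as follows. In every piece, draw $x_1,\dots,x_{64kt}$ independently and uniformly from its $N$ tokens. A token is *active* until it has made $t$ payments. When $x_j$ is drawn, every active neighbor $y$ pays mass $a_y/t$ to the owner of $x_j$.
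>
> **Step 5:** If a non-isolated token is still active at the end of a trial, use the default weighting of $Q_i$ for that trial instead.
>
> **Output:** $F_i$, the reserve, the pivots, the retired points, the owners of drawn tokens, and the $R$ weightings

The central machine joins the weightings that have the same trial number. This gives $R$ weightings of $Q$ on the set $P$ of received points.

**Algorithm 4 Procedure on the central machine**

> **Input:** All messages
>
> **Step 1:** Try every trial weighting $w$, every $f\in F$ whose attribute has positive quota, and every $r\in\{\delta(p,q)/c:p,q\in P,\ c\in\{2,3,5\}\}$.
>
> **Step 2:** For each choice, reduce the quota of the attribute of $f$ by one. Run Algorithm 1 on the points of $P$ farther than $5r$ from $f$, with candidates $F$, $\alpha=2r$, and $\beta=3r$. Add $f$ to each recorded set.
>
> **Step 3:** Among all resulting pairs $(S,w)$, take one that minimizes $\mathrm{cost}_w(S)$. Complete $S$ to a feasible set using the reserves.
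>
> **Output:** $S$

**Theorem 1** With probability at least $1-\varepsilon$, Algorithms 3 and 4 return a feasible set of cost at most $7\,\mathrm{OPT}$. Each machine sends $O(mk+z+kL^3\log(1/\varepsilon))$ points, which is $O(mk+z+k\log^3(k+z))$ for constant $\varepsilon$.

We prepare the proof with three lemmas. Let $\mathcal E$ be the event that all pivots on all machines are inliers.

**Lemma 5** $\Pr[\mathcal E]\ge1-\varepsilon/4$, and on $\mathcal E$ all trial weightings are valid.

**Proof** A pivot of machine $i$ is an outlier with probability at most $|Z\cap Q_i|/N$. Summing over all pivots gives $kz/N\le\varepsilon/4$.

Assume $\mathcal E$ and consider a machine that draws pivots. If some pivot was within $2r^*$ of the earlier ones, then fewer than $N$ local points were farther than $2r^*$ from the pivots at that time. Otherwise the pivots meet every optimal cluster, and only outliers are farther than $2r^*$ from them. In both cases, $U_i$ contains every point of $Q_i$ that is farther than $2r^*$ from the pivots. Payments move mass by at most $\rho_i$, and $\rho_i\le2r^*$ by Lemma 4. Lemma 1 covers the remaining moves. ■

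From now on, fix an outcome of Step 2 of Algorithm 3 in $\mathcal E$. The pieces of all machines are then fixed, and we study one trial.

Call the first $kt$ draws of a piece *early*. Let $\mathcal G$ be the following event: on each machine that stores an outlier, every non-isolated token is adjacent to fewer than $t$ early draws and to at least $t$ draws in total.

A draw is adjacent to a given non-isolated token with probability between $1/(32k)$ and $1/(4k)$. The two counts therefore have means at most $t/4$ and at least $2t$, respectively. By Chernoff bounds, each requirement fails with probability at most $e^{-t/4}$. At most $z$ machines store outliers, so
$$\Pr[\neg\mathcal G]\le z\cdot16L\cdot N\cdot2e^{-t/4}\le4L\,2^Le^{-c_0L/4}.\tag{1}$$

Consider a piece $H$, and write $\sim$ for adjacency. Put $\chi(x)=1$ if token $x$ is owned by an outlier, and $\chi(x)=0$ otherwise. For a non-isolated token $y$, let $\theta_y=d_y^{-1}\sum_{x\sim y}\chi(x)$. Since masses are proportional to degrees,
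$$\sum_ya_y\theta_y=\frac\eta D\sum_xd_x\chi(x)=\sum_xa_x\chi(x).\tag{2}$$
Define
$$\xi_j=\sum_{\substack{y\sim x_j\\ y\text{ active at draw }j}}\frac{a_y}t\big(\chi(x_j)-\theta_y\big),\qquad X_H=\sum_j\xi_j .$$
On a machine without outliers, $X_H=0$. On the other machines, $\mathcal G$ ensures that each token $y$ pays exactly $a_y$. By Eq. (2), $X_H$ is then the mass paid to outliers minus the mass of the tokens owned by outliers.

Outliers receive nothing in Step 2, and they receive at most $z\mu\le\frac12$ from final residual masses. Their retired mass and token mass add up to at most $|Z|$. Therefore
$$w(Z)\le|Z|+\tfrac12+\sum_HX_H\qquad\text{on }\mathcal G.\tag{3}$$

**Lemma 6** Let $X$ be the sum of $X_H$ over a fixed collection of pieces of scale at most $\eta$. Put $J=\eta D/t$ and $\sigma^2=\mathbb EX^2$. Then $\mathbb EX=0$. If $\sigma>0$, then
$$\Pr[X\le0]\ge\frac{c_1}{1+J^2/\sigma^2},$$
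where $c_1>0$ is an absolute constant that does not depend on $c_0$.

**Proof** Whether $y$ is active at draw $j$ depends only on earlier draws, and $\sum_{x\sim y}(\chi(x)-\theta_y)=0$. So the $\xi_j$, listed piece after piece, are martingale differences. Hence $\mathbb EX=0$ and $\sigma^2=\sum\mathbb E\xi_j^2$.

Put $g(x)=\sum_{y\sim x}(a_y/t)\,|\chi(x)-\theta_y|$, so that $|\xi_j|\le g(x_j)\le J$. As $\chi(x_j)\in\{0,1\}$ and $\theta_y\in[0,1]$, all terms of $\xi_j$ have the same sign. At an early draw, each token is active with probability at least $3/4$ by Markov's inequality, independently of $x_j$. For early draws we therefore have
$$\mathbb E\big[\,|\xi_j|\;\big|\;x_j\big]\ge\tfrac34g(x_j),\qquad\text{and so}\qquad\mathbb E\xi_j^2\ge\tfrac9{16}\,\mathbb Eg(x_j)^2 .$$

Let $Y=\sum g(x_j)^2$, summed over all draws in the collection. The draws of a piece are identically distributed, and one in 64 is early. Thus $\mathbb EY\le128\sigma^2$. The terms of $Y$ are independent and lie in $[0,J^2]$, so $\mathbb EY^2\le(\mathbb EY)^2+J^2\,\mathbb EY$.

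Burkholder's inequality [19] states that martingale differences satisfy $\mathbb E(\sum\xi_j)^4\le C\,\mathbb E(\sum\xi_j^2)^2$ with an absolute constant $C$. It follows that
$$\mathbb EX^4\le C\,\mathbb EY^2\le128^2C\,(\sigma^4+J^2\sigma^2).$$

Hölder's inequality gives $(\mathbb E|X|)^2\ge\sigma^6/\mathbb EX^4$. Since $\mathbb EX=0$, the Cauchy–Schwarz inequality gives $\frac12\mathbb E|X|\le\sigma\Pr[X\le0]^{1/2}$. Hence $\Pr[X\le0]\ge\sigma^4/(4\mathbb EX^4)$, which proves the lemma. ■

Lemma 6 is weak when $\sigma$ is much smaller than $J$. The next lemma shows that, in this case, one representative can outweigh the whole error.

**Lemma 7** With probability $\Omega(1/L)$, a trial has the following property: there is a point $b$ with $\delta(b,O)\le3r^*$ and $w(Z\setminus\{b\})\le z+\frac12$.

**Proof** If $w(Z)\le z+\frac12$, any $b\in O$ will do.

Call $x$ a *boundary token* if $\chi(x)=1$ and $x$ has a neighbor $y$ with $\chi(y)=0$. Its owner is within $2r^*$ of an inlier, and hence within $3r^*$ of $O$. If no boundary token of $H$ is drawn, inliers pay nothing to outliers in $H$, so $X_H\le0$ on $\mathcal G$.

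Call a scale *busy* if the expected number of draws of boundary tokens, over all pieces of that scale on all machines, is at least $1/(2L)$. If no scale is busy, then with probability at least $\frac12$ no boundary token is drawn. When $\mathcal G$ also holds, Eq. (3) gives the property.

Otherwise, let $\eta$ be the largest busy scale. Define $X$, $J$, and $\sigma$ as in Lemma 6 for all pieces of scale at most $\eta$. We use two events.

- $\mathcal A$: no boundary token is drawn at a scale above $\eta$. Then $\Pr[\mathcal A]\ge\frac12$, and on $\mathcal A\cap\mathcal G$ we have $w(Z)\le z+\frac12+X$.
- $\mathcal B$: some early draw at scale $\eta$ is a boundary token. Since the draws are independent, $\Pr[\mathcal B]\ge1-e^{-1/(128L)}\ge p_0$, where $p_0=1/(256L)$.

The event $\mathcal A$ is independent of the pair $(X,\mathcal B)$, because it concerns different pieces.

*Case 1: $\sigma^2>\frac{p_0}2(J/64)^2$.* Then $J^2/\sigma^2=O(L)$, and Lemma 6 gives $\Pr[X\le0]=\Omega(1/L)$. On $\mathcal A\cap\mathcal G\cap\{X\le0\}$ we have $w(Z)\le z+\frac12$.

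*Case 2: $\sigma^2\le\frac{p_0}2(J/64)^2$.* By Chebyshev's inequality, $\mathcal B\cap\{X\le J/64\}$ has probability at least $p_0/2$. Suppose that this event, $\mathcal A$, and $\mathcal G$ all hold. Let $b$ own a boundary token drawn early at scale $\eta$. By $\mathcal G$, all neighbors of this token were active at that draw, so
$$w(b)\ge\frac D8\cdot\frac\eta{8t}=\frac J{64}\ge X .$$
Since $b\in Z$, we obtain $w(Z\setminus\{b\})\le z+\frac12$.

In every case the property has probability at least $c_2/L-\Pr[\neg\mathcal G]$, where $c_2>0$ does not depend on $c_0$. By Eq. (1), we can fix $c_0$ so that $\Pr[\neg\mathcal G]\le\min\{c_2/(2L),\,2^{-L}\}$. ■

**Proof of Theorem 1** By Lemmas 5 and 7 and the choice of $R$, with probability at least $1-\varepsilon$ all weightings are valid and some trial $w$ has the property of Lemma 7. Choose $o\in O$ within $3r^*$ of $b$, and let $f=o'$. Let $r$ be the largest value tried that is at most $r^*$. Comparing distances in $P$ with $2r$, $3r$, and $5r$ gives the same answers as comparing them with $2r^*$, $3r^*$, and $5r^*$. We may therefore analyze the run as if $r=r^*$.

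The point $b$ and the entire cluster of $o$ are within $5r^*$ of $f$, so they are not passed to Algorithm 1. Let $P_0$ be the set of outliers that are passed to it. Then $w(P_0)\le z+\frac12$.

The other points passed to Algorithm 1 belong to the clusters of the centers $u\in O\setminus\{o\}$. The cluster of $u$ has diameter at most $2r^*$ and lies within $3r^*$ of $u'$, and the points $u'$ respect the reduced quotas. By Lemma 3, one of the sets produced has $\mathrm{cost}_w(S)\le5r^*$. The selected pair is at least as good, so Lemma 2 bounds the cost of the output by $7r^*$.

The reserves together contain at least $k_j$ points of attribute $j$, so the completion is possible. It does not increase the cost. The message size is bounded in Lemma 8. ■

Finally, we account for the resources.

**Lemma 8** Machine $i$ sends $O(mk+z+kL^3\log(1/\varepsilon))$ points and numbers, and it runs in time $O((mk+z)|Q_i|)+\mathrm{poly}(k,z,1/\varepsilon)$. The central machine runs in time polynomial in $z$ and the total message length.

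**Proof** The set $F_i$, the reserve, the pivots, and the retired points number at most $(m+2)k+3z$. The default weighting and the weights fixed in Steps 2 and 3 are sent once. Each trial adds at most $16L\cdot64kt=O(kL^2)$ points, with one payment total per draw. All weights are multiples of $1/(2^LDt)$ and are at most $n$, so they have $O(L+\log n)$ bits.

Steps 1 and 2 and the default weighting need $O(mk+z)$ linear-time passes over $Q_i$. The remaining work concerns at most $N$ points and $N^2$ thresholds. In Algorithm 1 we have $W\le(z+1)|P|$, which gives the last claim. ■

### 4.3 Variants

**Theorem 2** The following guarantees are achievable in one round.

(a) Ratio 13, deterministically and in polynomial time, with $(m+1)k+z$ points per machine.

(b) Ratio 7 in polynomial time with $O(k^2+z)$ points per machine, when the centers must instead be independent in a matroid of rank $k$. Each party needs an independence oracle only for the points it holds.

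(c) Ratio 5 with $\tilde O(mk+z+k\sqrt z)$ points per machine, if the central machine may enumerate all subsets of $F$ of size at most $k$. Here $\tilde O$ hides powers of $\log(k+z)$.

**Proof** (a) Send $F_i$, the reserve, and the default weighting. Let $P_0$ consist of the received points farther than $3r^*$ from $O$. Only outliers give mass to $P_0$, so $w(P_0)\le z$. Group the other points by a nearest center. Lemma 3 then applies with $\alpha=6r^*$ and $\beta=5r^*$. The central machine tries all pairs of distances as $(\alpha,\beta)$ and minimizes $\mathrm{cost}_w$. Lemma 2 gives the ratio $6+5+2=13$.

(b) Take $\varepsilon=1/4$ and compute the weightings as for $m=1$. To obtain candidate centers for a threshold $\rho$, scan $Q_i$ and keep a point unless it is spanned by the kept points within $\rho$ of it. For $\rho=2r^*$, the points kept from one optimal cluster are independent, so at most $k^2+z$ points are kept. The machine uses the least local distance that achieves this bound, and this distance is at most $2r^*$.

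Each $o\in O$ is now spanned by the candidates within $2r^*$ of it. If $A$ is independent and contains $o$, one of these candidates, $o'$, lies outside the span of $A\setminus\{o\}$ and can replace $o$. Replacing the centers one at a time, as in Ref. [9], yields distinct points $o'$ that form an independent set.

In Step 3 of Algorithm 1, we now choose pairs consisting of a head and a candidate within $\beta$ of it. Each head is used at most once, and the chosen candidates together with $f$ must be distinct and independent. This is weighted matroid intersection, which takes polynomial time [20]. The proofs of Lemma 3 and Theorem 1 then apply as before, and $k\log^3(k+z)=O(k^2+z)$.

(c) Take $\varepsilon=1/4$ and $h=\lceil L\sqrt{z+1}\rceil$. For a threshold $\rho$, a machine removes $h$ successive *layers*, each a maximal set of remaining points at pairwise distance greater than $\rho$. It uses the least local distance for which at most $kh+z$ points are removed. This distance is at most $2r^*$, because at threshold $2r^*$ each layer has at most $k$ inliers.

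Let $\Lambda$ be the union of all layers, and let $Q'=Q\setminus\Lambda$. The machines send $\Lambda$, $F$, the reserves, and two kinds of weightings of $Q'$:

- For each $j\le h$, the weighting $w_j$ moves every point to a nearest point of its machine's $j$-th layer. It is valid by maximality.
- Steps 2–5 of Algorithm 3 are run on $Q'$ with $\Theta(1+z/h)$ trials. These weightings are valid on $\mathcal E$.

The message size is $O(mk+z+kh+(1+z/h)kL^2)$, as claimed. The central machine finds the least $r$ for which some weighting $w$ and some $S\subseteq F$ within the quotas satisfy
$$|\{x\in\Lambda:\delta(x,S)>5r\}|+w(\{p:\delta(p,S)>3r\})<z+1 .\tag{4}$$
If $r\le r^*$, the argument of Lemma 2 gives $\mathrm{cost}(S)\le5r^*$. So it suffices to verify Eq. (4) for $r=r^*$ and $S=\{o':o\in O\}$.

Let $Z_1$ be the set of outliers in $\Lambda$ that are within $3r^*$ of $O$. The left side of Eq. (4) is at most $|Z\cap\Lambda|-|Z_1|+w(Z)$.

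If $|Z_1|<h$, then for some $j$ the $j$-th layers of all machines avoid $Z_1$. Under $w_j$, inliers give mass only to inliers. Hence $w_j(Z)\le|Z\cap Q'|$, and Eq. (4) holds.

If $|Z_1|\ge h$, consider a trial, and let $V$ be the retired mass of outliers plus all payments to outliers. The expected payment of a token $y$ to outliers is at most $a_y\theta_y$, so Eq. (2) gives $\mathbb EV\le|Z\cap Q'|$. By Markov's inequality, $V\le|Z\cap Q'|+h$ with probability at least $h/(z+h)$. On $\mathcal G$ we have $w(Z)\le V+\frac12$, and $\Pr[\neg\mathcal G]\le2^{-L}\le h/(2(z+h))$. With probability at least $0.9$, some trial therefore satisfies Eq. (4). ■

### 4.4 Lower bounds

The bounds below allow arbitrary side information. We write $B$ for the maximum number of points in a message.

**Theorem 3** For $2\le m\le k/2$, every one-round algorithm with a finite ratio has $B=\Omega(mk+z)$.

**Proof** Place the points at *sites* that are at mutual distance 1. Let $k_1=\dots=k_{m-1}=1$ and $k_m=k-m+1$. Both families below have $\mathrm{OPT}=0$, so the algorithm must find a solution of cost 0.

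In the first family, machine 1 has $k-m+2$ sites, each with $z+1$ points of every attribute below $m$. Choose one of these sites, $u$, and an attribute $j<m$ uniformly at random. Machine 2 has a point of attribute $m$ at each of these sites except $u$. For each attribute $j'\notin\{j,m\}$, it also has a new site with $z+1$ points of attribute $j'$. All $k$ sites need a center, which forces the center at $u$ to have attribute $j$. The message of machine 1 is independent of $(u,j)$, so $B\ge\frac23(m-1)(k-m+2)$.

In the second family, machines 1 and 2 hold $\lfloor z/2\rfloor+1$ and $\lceil z/2\rceil+1$ points of attribute 1. These occupy distinct sites, except for one uniformly random pair with a point on each machine. Machine 3 has $k-1$ further single-attribute sites with $z+1$ points each, which exhaust all other quotas. A point of the pair must be a center, so $2B/(\lfloor z/2\rfloor+1)\ge\frac23$. ■

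**Theorem 4** Let $\gamma\in(0,1)$ and assume NP ≠ RP. Even for $m=4$, no polynomial-time one-round algorithm with $B=O((k+z)^{2-\gamma})$ has ratio below 7. If its messages are deterministic, it cannot have ratio below 9.

**Proof** We reduce from Set Cover, with universe $E$, family $\mathcal S$, and budget $\kappa\le|\mathcal S|$. Create one machine per element, one per set, and four *ticket* machines. Let $\nu$ be their total number, let $K\geq2$ be an integer, and put $z=\nu K$.

Each of these machines holds $K$ *blocks*. A block has $K(z+1)$ points on an element machine and $K$ points otherwise. One more machine holds a *guard* for each block. The attributes are element, set, ticket, and guard, with quotas $0$, $\kappa$, $1$, and $\nu K$. Since $k+z=O(\nu K)$, some $K=\nu^{O(1/\gamma)}$ gives $B\le K^2/(20\nu)$.

Distances are shortest-path lengths, truncated at 9. Points of the same block are joined by edges of length 2. Each of the $\nu$ machines has one *live* block, denoted by $C_e$, $C_A$, or $C_a$ for an element $e$, a set $A$, or a ticket $a$. All points of any other block are joined to its guard by unit edges.

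The edges added below have length at least 1 and join live blocks of different machines. Each machine therefore sees distance 2 within blocks and 9 otherwise, whatever choices we make.

An output $S$ defines the family $\{A:S\cap C_A\ne\emptyset\}$, which has at most $\kappa$ sets. We show that if a cover of size $\kappa$ exists, this family is a cover with probability at least $1/3$. Covers can be checked, so this puts Set Cover in RP.

*Ratio below 7.* Choose the live blocks uniformly at random. Choose uniformly random *hidden* points $o_A\in C_A$ and $o_a\in C_a$, and hidden sets $X_e\subseteq C_e$ of size $z+1$. Choose a uniformly random ticket $a^*$. Add the following edges:

- length 1 from $o_A$ to all of $C_e\setminus X_e$, whenever $e\in A$;
- length 1 from $o_{a^*}$ to all of $X_e$, for every $e$;
- length 5 between $C_a\setminus\{o_a\}$ and $C_e\setminus X_e$, for all $a$ and $e$.

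The guards, $o_{a^*}$, and the points $o_A$ of a cover serve every point within distance 1, except for at most $z$ points in live set and ticket blocks. So $\mathrm{OPT}\le1$.

Each block point is hidden with probability $1/K^2$, so some hidden point is sent with probability at most $1/20$. Distances between non-hidden points do not depend on $a^*$. Indeed, passing through $o_{a^*}$ only connects different element blocks at length 6, or duplicates an edge of length 5. As $S$ has one ticket point, the probability that no hidden point is sent and $S$ meets $C_{a^*}$ is at most $1/4$.

With probability at least $\frac23-\frac1{20}-\frac14>\frac13$, the output thus has cost below 7, contains no hidden point, and misses $C_{a^*}$. Suppose that its family fails to cover $e$, and take $x\in X_e$.

- A block $C_a$ with $a\ne a^*$ is at distance at least $2+5=7$ from $x$.
- For $e'\ne e$, the non-hidden points of $C_{e'}$ are at distance at least 4 from $x$. If $e\notin A$, a path to a non-hidden point of $C_A$ passes through such a point and then through $o_A$. Its length is at least $4+1+2=7$.

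All other possible centers lie in other components of the graph. So all $z+1$ points of $X_e$ are at distance at least 7 from $S$, a contradiction.

*Deterministic messages, ratio below 9.* Compute the messages first. On each of the $\nu$ machines, choose as live a block with fewer than $K$ sent points. Hide one unsent point $o_A$ of each $C_A$, and hide the set $X_e$ of all unsent points of each $C_e$. Then $|X_e|>z$.

Between non-hidden points, add edges of length 5 from $C_e$ to $C_A$ whenever $e\in A$, and edges of length 6 from $C_e$ to $C_{e'}$ whenever $e\ne e'$. Fix a cover, choose in it a set $A(e)\ni e$ for each $e$, and join $o_{A(e)}$ to $X_e$ by unit edges. The guards and the points $o_A$ of the cover leave at most $K$ points of each live block farther than 1. Again $\mathrm{OPT}\le1$.

A path between non-hidden points with hidden interior is no shorter than an existing edge between its ends. The input of the central machine can therefore be computed without knowing the cover. We run that machine for its polynomial time bound.

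Suppose that the resulting family fails to cover $e$. Consider a path from $x\in X_e$ to a sent point of $C_A$, where $e\notin A$. If its first non-hidden point is in $C_e$ or $C_{A(e)}$, the rest of the path has length at least 10. Otherwise that point is in some $C_{e'}$, at distance at least 4 from $x$, and the rest has length at least 5. All of $X_e$ is thus at distance 9 from $S$. Hence every output of cost below 9 defines a cover. ■

## 5 Conclusion

For the one-round distributed fair $k$-center problem with outliers, we reduced the ratio from 18 to 7 and replaced the message size $m(k+z)$ by $\tilde O(mk+z)$. This size is optimal up to logarithmic factors. Assuming NP ≠ RP, the ratio is optimal for polynomial-time algorithms at this size, and reaching it requires randomization. We did not optimize the constants in the message size, which are large. It remains open whether the logarithmic factor can be removed, and where the best deterministic polynomial-time ratio at nearly linear size lies between 9 and 13.
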